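\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Minimax Bounds for Difference-in-Discontinuities Designs\\ with a Slowly Moving Running Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LN} extend the difference-in-discontinuities design to running variables that change over time, and estimate it by aggregating period-by-period regression discontinuities. We determine how well any estimator can do when the running variable moves by at most $\delta$. We assume a fixed number of periods, bounded outcomes, and a non-degenerate distribution that is smooth within each treatment path, with two derivatives in the level of the running variable and $k\ge1$ derivatives at the scale of its movement. Suppose that movement is no larger than the usual bandwidth, $\delta=O(n^{-1/5})$, and that $N=n\delta$, the order of the number of units that cross the cutoff, diverges. Then the minimax mean squared error is of order $(\log N)/N$, rather than $n^{-4/5}$. We derive the exact local asymptotic minimax constant, and attain it with an explicit estimator that uses $\delta$ and $k$ and has uniformly valid confidence intervals. Every estimator that does not link units across periods is polynomially worse, with maximal risk of order at least $N^{-(2k+2)/(2k+3)}$. With two periods, the efficiency bound persists under a constant treatment effect and all of the composition assumptions of \citeauthor{LN}.
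\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design compares units on the two sides of a cutoff \citep{HTV}. When a second policy changes at the same cutoff, the difference-in-discontinuities (diff-in-disc) design removes its effect by subtracting the discontinuity of a comparison period \citep{GNT}. \citet{LN} extend this design to several periods and to running variables that change over time, allowing outcomes to depend on the whole treatment path. Their estimator aggregates one local-linear RD per period, and has mean squared error (MSE) of order $n^{-4/5}$. With a time-varying running variable, its variance is to first order the same as in a repeated cross section. As they note, this conclusion requires a bandwidth that is small relative to the movements of the running variable.

Many running variables move slowly. In the application of \citet{LN}, the running variable is the population of an Italian municipality and the cutoff is 5,000 residents. Only 137 of 1,122 municipalities cross the cutoff between censuses. The median distance of these switchers from the cutoff is 258 residents, while the per-period bandwidths range from 390 to 606. Although switchers are rare in the sample, they are not rare in the estimand. A municipality with exactly 5,000 residents in one census was below the cutoff in the previous one if it grew at all. Hence, as movement slows, a fixed share of the estimand has to be learned from a vanishing share of the data.

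In this paper we derive lower bounds for this problem and an estimator that attains them. We let the running variable move by at most $\delta$, so that the expected number of switchers is of order $N=n\delta$. Outcomes are bounded. Within each treatment path, the distribution has two derivatives in the level of the running variable and $k\ge1$ derivatives at the scale $\delta$. We impose no continuity between paths, so carry-over, anticipation and sorting are allowed.

Our first result is the minimax rate. For $k\le2$ and every $\delta\in(0,1]$, and for larger $k$ when $\delta\le n^{-1/5}$, the minimax MSE is of order
\[
\min\Bigl\{1,\ n^{-4/5}+\frac{\log(2+N)}{N}\Bigr\}.
\]
The second term dominates when movement is of the order of the bandwidth or smaller. No finite amount of smoothness removes its logarithm.

Next, we show that a panel is then more informative than a repeated cross section, even in terms of rates. An estimator that sees every period's data, but not which observations belong to the same unit, has maximal MSE of order at least $N^{-(2k+2)/(2k+3)}$. This covers the estimate-and-aggregate approach with fixed comparison weights, for any kernel, polynomial order or bias correction, and for both data-driven bandwidth rules of \citet{LN}. For example, let $k=1$ and $\delta=n^{-1/2}$. The best MSE is of order $n^{-2/5}$ without links and $n^{-1/2}\log n$ with them.

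We then turn to the constant. Our estimator uses a unit only in the period in which it is closest to the cutoff from above and the period in which it is closest from below, and weights it inversely to the distance between the two positions. When $N\to\infty$ and $(\log N)/N$ dominates $n^{-4/5}$, the estimator is locally asymptotically minimax, including its choice of comparison-period weights, and its confidence interval needs no bias correction. In a two-period example with $\delta\le n^{-1/3}$, the efficiency bound is proportional to the variance of the \emph{sum} of the two outcomes. Unit fixed effects, which cancel when the running variable is constant, enter twice. The bound holds even if the treatment effect is constant and every composition assumption of \citet{LN} is known to be true.

This paper contributes to the literature on RD designs with several periods. \citet{PPS} study diff-in-disc with a constant running variable. \citet{CFR}, \citet{HS} and \citet{GW} study dynamic RD designs in which the distribution of the running variable is held fixed. \citet{NOR} allow arbitrary dependence of the running variable within a cluster, but assume that an observation's mean outcome depends only on its own running variable, which excludes path dependence. To our knowledge, minimax bounds that account for the size of the movement have not been derived. Our motivating example is an analog over time of a finding of \citet{ACR}, who show that the limit of a local-linear RD with spillovers depends on the ratio of the spillover radius to the bandwidth.

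We also contribute to the literature on optimal RD estimation \citep{CFM,AK,IW}, but our techniques are closer to those for irregular inverse weighting. \citet{KT} show that unbounded inverse weights slow convergence, and \citet{GP} divide by within-unit changes of a regressor and trim the units that barely move. A risk of order $(\log n)/n$, with a constant that depends on smoothness, is known in Wicksell's problem \citep{GJ,GL,GJV}. We borrow from that literature the idea of perturbing the distribution along a truncated influence function. The bound for unlinked data adapts the cycle calculation for broken samples \citep{BH,JWX}.

Section~\ref{sec:setup} gives the model and the example. Section~\ref{sec:rates} derives the rates with and without links. Section~\ref{sec:est} presents the estimator and the efficiency bound, Section~\ref{sec:two} illustrates the bound with two periods, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:rates} proves the results of Sections~\ref{sec:setup}--\ref{sec:rates}, and Appendix~\ref{app:est} those of Sections~\ref{sec:est}--\ref{sec:two}.

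\section{Setup and a two-period example}\label{sec:setup}

\subsection{Setup}

We observe $n$ independent units over a fixed number $P\ge2$ of periods. A unit has running variables $R=(R_1,\dots,R_P)$ and outcomes $Y\in[-1,1]^P$, with joint law $F$. The cutoff is zero, and the confounding treatment is $V_t=\ind\{R_t\ge0\}$. The periods are divided into non-empty sets of comparison periods $\mathcal T_0$ and RD periods $\mathcal T_{\mathrm{RD}}$, and the treatment of interest is $W_t=V_t\ind\{t\in\mathcal T_{\mathrm{RD}}\}$. A treatment path thus corresponds to an orthant of $\R^P$. A unit is a \emph{stayer} if $V_1=\dots=V_P$ and a \emph{switcher} otherwise. Let $\delta\in(0,1]$ and $N=n\delta$.

\begin{assumption}[Movement]\label{ass:move}
$\max_{t,s}|R_t-R_s|\le\delta$ almost surely.
\end{assumption}

Fix an integer $k\ge1$. Let $\partial_\one$ be the derivative in the direction $\one=(1,\dots,1)$, which changes the level of a trajectory while preserving its movements. For a function $q$ on $\R^P$, let
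\[
\|q\|_\delta=\max\Bigl\{\max_{|\alpha|\le k}\delta^{|\alpha|}\sup|\partial^\alpha q|,\ \max_{j\le2}\sup|\partial_\one^jq|\Bigr\}.
\]
The suprema are over the open orthants, on each of which the derivatives are required to exist and be continuous.

\begin{assumption}[Smoothness within treatment paths]\label{ass:smooth}
$R$ has a density $f$. For every Borel function $g$ with $|g|\le1$, the function $q_g(r)=f(r)\E[g(Y)\mid R=r]$ has a version with $\|\delta^{P-1}q_g\|_\delta\le M$.
\end{assumption}

\noindent
The factor $\delta^{P-1}$ converts $f$ into the density of the level of $R$ and its standardized movements $(R_t-R_1)/\delta$. The assumption holds if, within each treatment path, these variables and $Y$ have a joint density with bounded derivatives up to order $\max\{k,2\}$.

Let $f_t$ and $f_{t,s}$ be the densities of $R_t$ and $(R_t,R_s)$. Since $q_g$ is Lipschitz on each orthant, the limits
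\[
\br{g}_{t,+}=\lim_{x\downarrow0}f_t(x)\E[g(Y)\mid R_t=x],\qquad
\br{g}_{t,s}=\lim_{x\downarrow0,\,x'\uparrow0}f_{t,s}(x,x')\E[g(Y)\mid R_t=x,R_s=x']
\]
exist, as does $\br{g}_{t,-}$, defined with $x\uparrow0$. They are the integrals of $q_g$ over the corresponding faces of the orthants, so $\br g_{t,\pm}=O(1)$ and $\br g_{t,s}=O(1/\delta)$. Write $f_{t,\pm}=\br{1}_{t,\pm}$ and $m_{t,\pm}=\br{Y_t}_{t,\pm}/f_{t,\pm}$. The outcome discontinuity in period $t$ is $D_t=m_{t,+}-m_{t,-}$, and $D=(D_1,\dots,D_P)'$.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
For all $t\ne s$, $f_{t,\pm}\ge1/M$ and $\delta\br{1}_{t,s}\ge1/M$. The smallest eigenvalue of $\Var(Y\mid R)$ is at least $1/M$ almost surely.
\end{assumption}

\noindent
Under Assumptions~\ref{ass:move}--\ref{ass:nondeg}, the expected number of switchers is of order $N$.

We take the target from \citet[Corollaries 1 and 2]{LN}. Fix weights $\phi_t$ on the RD periods that sum to one. Let $\cA$ be the set of $a\in\R^P$ with $a_t=\phi_t$ on $\mathcal T_{\mathrm{RD}}$ and $a_t=-\kappa_t$ on $\mathcal T_0$, where $\sum_t\kappa_t=1$. For a linear confounding trend, require also $|\mathcal T_0|\ge2$ and $\sum_t\kappa_tt=\sum_t\phi_tt$.

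\begin{assumption}[Trend]\label{ass:trend}
The contrast $a'D$ has the same value, denoted $\tau(F)$, for every $a\in\cA$.
\end{assumption}

\noindent
With two periods, where period 1 is the comparison period, the assumption is vacuous and $\tau=D_2-D_1$. This is the local effect on the treated (ATT) under Theorem 2 of \citet{LN}. With more periods, $\tau$ is the quantity their estimator targets, and we take its causal interpretation as given.

Let $\cF(\delta,M)$ be the set of laws that satisfy Assumptions~\ref{ass:move}--\ref{ass:trend}. We fix $M$ large enough for this set to contain the examples below. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $n$, $\delta$ or $F$.

Our examples use a \emph{reference design}. Let $p$ be an infinitely differentiable even density that is supported on $[-1/2,1/2]$ and equals a positive constant on $[-1/4,1/4]$. In the reference design, the mean $P^{-1}\sum_tR_t$ and the movements $(R_t-R_1)/\delta$, $t\ge2$, are independent with density $p$.

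\subsection{The problem: movement within the bandwidth}\label{sec:problem}

Let $P=2$ and let $R$ follow the reference design. Given $R$, let the potential outcomes take values $\pm1$ independently across periods, with
\begin{equation}\label{eq:example}
\E[Y_1(\mathbf w,\mathbf v)\mid R]=0,\qquad \E[Y_2(\mathbf w,\mathbf v)\mid R]=\tfrac14\bigl(v_1+v_2R_2^2\bigr).
\end{equation}
The treatment of interest has no effect, and the confounding treatment has a carry-over effect of $1/4$. Recall that Assumptions 6--10 of \citet{LN} are existence of limits, a constant conditional confounding discontinuity, continuous side shares, composition stability and homogeneous confounding.

\begin{proposition}\label{prop:example}
For every $\delta$, the example belongs to $\cF(\delta,M)$, satisfies Assumptions 6--10 of \citet{LN}, and has $\tau=\mathrm{ATT}=0$. With the triangular kernel, the infeasible MSE-optimal common bandwidth of their Proposition 3 is of order $n^{-1/5}$. If $\delta=o(n^{-1/5})$, the local-linear diff-in-disc estimator at this bandwidth converges in probability to $1/4$.
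\end{proposition}

\noindent
Exactly at the period-2 cutoff, the two sides have the same treatment history. At distance $\delta$ from it, they have opposite histories. A bandwidth much wider than $\delta$ therefore attributes the carry-over effect to the treatment of interest. This does not contradict the results of \citet{LN}, which hold $F$ fixed. It raises the question of what can be achieved uniformly in $\delta$.

\section{Minimax rates}\label{sec:rates}

\subsection{Panel data}

The first result gives the best rate over all estimators $T$.

\begin{theorem}\label{thm:rate}
For all $n\ge1$ and $\delta\in(0,1]$ with $\delta^kn^{(k-2)/5}\le1$,
\[
\inf_T\sup_{F\in\cF(\delta,M)}\E_F\bigl(T-\tau(F)\bigr)^2\asymp\min\Bigl\{1,\ n^{-4/5}+\frac{\log(2+N)}{N}\Bigr\}.
\]
The condition on $\delta$ holds automatically if $k\le2$ or $\delta\le n^{-1/5}$.
\end{theorem}

\noindent
For $k\le2$ and fixed $\delta$, the rate $n^{-4/5}$ of \citet{LN} cannot be improved. As $\delta$ decreases the risk grows, and uniform consistency requires $N\to\infty$. At $\delta=0$ the familiar rate returns, but the estimand is different: there are no switchers, and $D_t$ compares the always-above path with the always-below path.

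The logarithm comes from length bias. A unit that moves by $\gamma$ crosses the cutoff with probability proportional to $\gamma$, while its weight in the estimand has no such factor. Undoing this requires weights $1/\gamma$, whose second moment involves $\int d\gamma/\gamma$.

\subsection{Data without links between periods}

Call an estimator \emph{unlinked} if, for each $t$, it is unchanged when the $n$ pairs $(R_{i,t},Y_{i,t})$ of period $t$ are permuted and the other periods are left in place. It may pool the periods in any other way. With fixed comparison weights, the conventional and bias-corrected estimators of \citet{LN} are unlinked. This remains true with their estimated per-period or common bandwidth, since for a time-varying running variable neither rule uses cross-period covariances.

\begin{theorem}\label{thm:unlinked}
For all $n$ and $\delta\in(0,1]$ with $N\ge1$,
\[
\inf_{T\ \mathrm{unlinked}}\ \sup_{F\in\cF(\delta,M)}\E_F\bigl(T-\tau(F)\bigr)^2\ge c\,N^{-(2k+2)/(2k+3)}.
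\]
The same bound holds for all estimators based on independent cross sections of $n$ units per period. Both bounds are attained up to a constant if $\delta^{3k+2}n^{k-1}\le1$, and in particular if $k=1$ or $\delta\le n^{-1/3}$.
\end{theorem}

\noindent
When $\delta=O(n^{-1/5})$ and $N\to\infty$, discarding the links thus multiplies the minimax risk by at least $cN^{1/(2k+3)}/\log N$. Links reveal each observation's treatment path. Without them, the mixture of paths near the cutoff has to be handled by shrinking the bandwidth well below $\delta$.

\section{Estimation and inference}\label{sec:est}

\subsection{Point estimation}

For each unit, define its smallest distances to the cutoff from above and from below, and their sum:
\[
A=\min\{R_t:R_t\ge0\},\qquad B=\min\{-R_t:R_t<0\},\qquad G=A+B,
\]
with $\min\varnothing=\infty$. Let $t_+$ and $t_-$ be the periods that attain the minima. The gap $G$ is the length of the interval over which the unit's trajectory can be shifted without changing its treatment path. It is infinite for stayers. Set
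\[
h=n^{-1/5},\qquad b_0=\min\bigl\{h,\ \delta N^{-1/(2k+2)}\bigr\},\qquad b_1=\max\bigl\{b_0,\ (\delta/n)^{1/4}\bigr\},\qquad H=\min\{G,h\},
\]
so that $b_0\le b_1\le h$. Fix an infinitely differentiable trimming function $\chi$ with
\begin{equation}\label{eq:chi}
\chi=0\text{ on }[0,\tfrac12],\qquad\chi=1\text{ on }[1,\infty],\qquad\int_0^1\bigl(\chi(u)-1\bigr)u^j\,du=0\quad(0\le j<k).
\end{equation}
One is obtained by adding to a smooth step function a suitable polynomial times a bump supported in $(1/2,1)$. The unit's weight above the cutoff in period $t$ is
\begin{equation}\label{eq:w}
w_{t,+}=\frac{\ind\{t_+=t,\ A\le H\}}{H}\Bigl[\chi\Bigl(\frac G{b_0}\Bigr)+3\Bigl(1-\frac{2A}H\Bigr)\chi\Bigl(\frac G{b_1}\Bigr)\Bigr],
\end{equation}
and $w_{t,-}$ is defined with $(t_-,B)$ in place of $(t_+,A)$. Let
\[
\widehat f_{t,\pm}=\frac1n\sum_iw_{i,t,\pm},\qquad
\widehat m_{t,\pm}=\frac{\sum_iw_{i,t,\pm}Y_{i,t}}{\sum_iw_{i,t,\pm}},\qquad
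\widehat D_t=\widehat m_{t,+}-\widehat m_{t,-},
\]
where the ratio is truncated to $[-2,2]$ and is set to zero if its denominator is not positive.

For stayers, \eqref{eq:w} is the equivalent kernel $(4-6A/h)/h$ of a local-linear RD with a uniform kernel. Switchers with a smaller gap use the gap as their own bandwidth. The slope correction is dropped for gaps well below $b_1$. Units with gaps below $b_0/2$ are trimmed, and the moment conditions in \eqref{eq:chi} extrapolate to them.

\subsection{Risk}

Let $e_{t,\pm}=(Y_t-m_{t,\pm})/f_{t,\pm}$ and $L_j=\log_+(\delta/b_j)$, where $\log_+=\max\{\log,0\}$. Define the symmetric matrix $\Omega=\Omega_n(F)$ by
\begin{equation}\label{eq:Omega}
a'\Omega a=\frac1n\sum_{t\ne s}\Bigl[L_0\bigl\langle(a_te_{t,+}-a_se_{s,-})^2\bigr\rangle_{t,s}+3L_1\bigl\langle(a_te_{t,+}+a_se_{s,-})^2\bigr\rangle_{t,s}\Bigr],\qquad a\in\R^P,
\end{equation}
where the sum is over ordered pairs.

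\begin{proposition}\label{prop:risk}
Fix $\bar a<\infty$. For all $n$ and $\delta$ with $N\ge2$, all $F\in\cF(\delta,M)$ and all $a\in\cA$ with $|a|\le\bar a$,
\[
\bigl|\E_F(a'\widehat D-\tau)^2-a'\Omega a\bigr|\le C\bigl(n^{-4/5}+N^{-1}\bigr).
\]
\end{proposition}

\noindent
From here on we consider sequences $\delta=\delta_n$ with \emph{slow movement}:
\begin{equation}\label{eq:slow}
N\to\infty\qquad\text{and}\qquad\delta n^{1/5}=o(\log N).
\end{equation}
This includes movement of the same order as the bandwidth. Under \eqref{eq:slow} the remainder in Proposition~\ref{prop:risk} is $o((\log N)/N)$, and for large $n$
\[
L_0=\frac{\log N}{2k+2},\qquad L_1=\min\Bigl\{L_0,\ \tfrac14\log_+(n\delta^3)\Bigr\}.
\]
The second term of \eqref{eq:Omega} is the cost of the slope correction. It is absent when $\delta\le n^{-1/3}$.

\subsection{Weighting choice, inference and the efficiency bound}

Let
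\[
\sigma_n^2(F)=\min_{a\in\cA}a'\Omega_n(F)\,a.
\]
To estimate the minimizer, let $U\in\R^P$ have entries $U_t=w_{t,+}e_{t,+}-w_{t,-}e_{t,-}$. Let $\widehat U_i$ be its value for unit $i$ with $(\widehat m,\widehat f)$ in place of $(m,f)$, or zero if some $\widehat f_{t,\pm}\le0$. Put $\widehat\Omega=n^{-2}\sum_i\widehat U_i\widehat U_i'$. Let $\widehat a$ minimize $a'\widehat\Omega a$ over $\{a\in\cA:|a|\le\bar a\}$, and define
\[
\widehat\tau=\widehat a'\widehat D,\qquad\widehat\sigma^2=\widehat a'\widehat\Omega\widehat a.
\]

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:slow}, and let $\bar a$ be a sufficiently large constant.
\begin{enumerate}
\item[(a)] Uniformly over $F\in\cF(\delta,M)$, we have $\sigma_n^2(F)\asymp(\log N)/N$,
\[
\frac{\E_F(\widehat\tau-\tau)^2}{\sigma_n^2(F)}\to1,\qquad\text{and}\qquad\frac{\widehat\tau-\tau}{\widehat\sigma}\to_d\mathcal N(0,1).
\]
\item[(b)] Let $M'<M$ and $\epsilon>0$, and let $F_n\in\cF(\delta_n,M')$ be any sequence. Let $\cF_n$ be the set of $F\in\cF(\delta_n,M)$ with $F\ll F_n$ and $|dF/dF_n-1|\le\epsilon$. Then
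\[
\lim_{n\to\infty}\ \inf_T\ \sup_{F\in\cF_n}\frac{\E_F(T-\tau(F))^2}{\sigma_n^2(F)}=1.
\]
\end{enumerate}
\end{theorem}

\noindent
By part (a), $\widehat\tau\pm z_{1-\alpha/2}\widehat\sigma$ has asymptotic coverage $1-\alpha$ uniformly over the class. No bias correction is needed, because the variance exceeds the squared bias by a diverging factor. Part (b) shows that no estimator improves the constant, even in a small neighborhood of a given law. In particular, the trend restriction cannot be used more efficiently than by choosing the comparison weights to minimize \eqref{eq:Omega}.

\section{Two-period illustration}\label{sec:two}

The class $\cF(\delta,M)$ allows composition effects and heterogeneous treatment effects. The next result shows that ruling them out need not lower the bound.

\begin{corollary}\label{cor:two}
Let $P=2$ and assume \eqref{eq:slow}. Under $F_n$, let $R$ follow the reference design, and let $Y$ be independent of $R$ with a fixed law and a nonsingular covariance matrix. Take $M>M'$, where $F_n\in\cF(\delta_n,M')$ for all $n$. Then
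\[
\sigma_n^2(F_n)=\frac2n\,\frac{f_{1,2}(0,0)}{f_1(0)f_2(0)}\Bigl[L_0\Var(Y_1+Y_2)+3L_1\Var(Y_2-Y_1)\Bigr].
\]
Theorem~\ref{thm:exact}(b) continues to hold if $\cF_n$ is restricted to laws under which $R$ follows the reference design, and which are generated by potential outcomes that have a constant treatment effect and satisfy Assumptions 6--10 of \citet{LN}.
\end{corollary}

\noindent
The density ratio in the corollary is the one in the cross-period covariance of \citet[Proposition 2]{LN}, which is of lower order when $\delta$ is fixed. Under slow movement it determines the leading term.

To see why the sum of the outcomes appears, consider a unit that moves from below the cutoff to above it. It enters $m_{2,+}$ and $m_{1,-}$, and both have a positive sign in $D_2-D_1$. Suppose the outcomes have equal variances and correlation $\varrho$, and $\delta\le n^{-1/3}$. The bound is then proportional to $1+\varrho$. With a constant running variable, the variance of an RD on differenced outcomes is proportional to $1-\varrho$.

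\section{Conclusion}\label{sec:concl}

When the running variable moves slowly and outcomes may depend on the treatment path, the effective sample size of a diff-in-disc design is the number of switchers divided by its logarithm. We derived the exact local asymptotic minimax risk, attained it with an explicit weighting estimator, and showed that estimators that do not link units across periods have a slower rate.

These conclusions have limits. If the per-period regression functions are known to have curvature bounded independently of $\delta$, as may be reasonable without carry-over, anticipation or sorting, period-by-period estimation keeps its usual rate. Our estimator takes $\delta$ and $k$ as given, and our model excludes a point mass of units that do not move. Finally, the leading term of the risk exceeds our bound on the remainder by at most a logarithmic factor, and we have not evaluated finite-sample performance.

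\appendix

\section{Proofs}\label{app:rates}

We use two consequences of the definitions throughout. First, $\|q\tilde q\|_\delta\le C\|q\|_\delta\|\tilde q\|_\delta$ by the Leibniz rule. Second, under Assumptions~\ref{ass:move}--\ref{ass:smooth}, any $j$ coordinates of $R$ have a joint density bounded by $C\delta^{1-j}$.

In the reference design, $f$ is smooth on all of $\R^P$ and equals a constant multiple of $\delta^{1-P}$ on the cube $\mathcal Q=[-\delta/8,\delta/8]^P$. Hence $f_{t,s}\ge c/\delta$ on $[-\delta/8,\delta/8]^2$. Each $f_t$ is a mixture of shifts of $p$, so it has bounded derivatives and is bounded below on $[-1/8,1/8]$, uniformly in $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
On each orthant the means in \eqref{eq:example} are fixed polynomials, bounded by $1/2$ on the support of $R$. This gives membership in $\cF(\delta,M)$. The density of $R$ is continuous and exchangeable, so the side shares are continuous and equal across periods. Given the side in the other period, the discontinuity in each period is zero. Hence Assumptions 6--10 hold and $\tau=\mathrm{ATT}=0$.

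The regression functions are $m_1=0$ and $m_2(x)=(\pi(x)+x^2\ind\{x\ge0\})/4$, where $\pi(x)=\Pr(R_1\ge0\mid R_2=x)$ is smooth across zero. So $m_2''$ jumps by $1/2$ for every $\delta$. The triangular kernel has the same nonzero bias constant on both sides, so the bias constant in the bandwidth formula is nonzero and does not depend on $\delta$. The variance constant is bounded above and below. Thus the bandwidth satisfies $h^\star\asymp n^{-1/5}$.

The function $m_2$ differs from $(1+x^2)\ind\{x\ge0\}/4$ only for $|x|\le\delta$, an interval with $O_p(n\delta)$ observations. The local-linear intercept weights are uniformly $O_p(1/(nh^\star))$, since the rescaled design matrices have eigenvalues bounded away from zero with probability approaching one. The period-2 estimator therefore has conditional mean $1/4+O_p(h^{\star2}+\delta/h^\star)$, and the period-1 estimator has conditional mean zero. Both have conditional variance $O_p(1/(nh^\star))$.
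\end{proof}

\paragraph{A two-point bound.}
Let $F^\circ$ be the law with the reference design and with $Y$ uniform on $\{-1,1\}^P$, independent of $R$. Write $\E^\circ$ for its expectation, and note that $\tau(F^\circ)=0$. Fix $t\in\mathcal T_{\mathrm{RD}}$ with $\phi_t\ne0$, and fix $s\ne t$. For a function $\psi$ with $\|\psi\|_\delta\le1/2$ that vanishes when $r_t<0$, let
\[
dF_\psi=\bigl(1+\psi(R)Y_t\bigr)\,dF^\circ.
\]
Under $F_\psi$ the law of $R$ is unchanged, and the outcomes are conditionally independent, with mean $\psi(R)$ in period $t$ and zero otherwise. Hence $F_\psi\in\cF(\delta,M)$ for a constant $M$, and
\[
\tau(F_\psi)=\phi_t\lim_{x\downarrow0}\E^\circ[\psi(R)\mid R_t=x].
\]
Suppose $T$ has MSE at most $\mathcal R$ under both laws, and $\E_{F_\psi}T=\E^\circ[T\Lambda]$ for a random variable $\Lambda$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:twopoint}
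|\tau(F_\psi)|\le\bigl(1+(\E^\circ\Lambda^2)^{1/2}\bigr)\mathcal R^{1/2}.
\end{equation}
For the likelihood ratio, $\E^\circ\Lambda^2=(1+\E^\circ\psi^2)^n$. Below, $\zeta:\R\to[0,1]$ is smooth, equals one on $[-1/32,1/32]$ and vanishes outside $[-1/16,1/16]$. The constant $c_0>0$ is small enough that $\|\psi\|_\delta\le1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $N\ge2$, the upper bound follows from Proposition~\ref{prop:risk} with a fixed $a\in\cA$, since $L_1\le L_0\le\frac14\log N$ by \eqref{eq:b0} below. For $N<2$, use $T=0$.

For the lower bound, first take $\psi(r)=c_0h^2\zeta(r_t/h)\ind\{r_t\ge0\}$. Then $\|\psi\|_\delta\le Cc_0\max\{1,\delta^kh^{2-k}\}=Cc_0$, $n\E^\circ\psi^2\le Cnh^5=C$, and $|\tau(F_\psi)|\ge ch^2$. By \eqref{eq:twopoint}, the risk is at least $cn^{-4/5}$.

Next let $\bar N=\max\{N,1\}$, $b=\delta\bar N^{-1/(2k+2)}$ and $L=\log(1+\delta/b)$, and take
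\[
\psi(r)=\frac{c_0}{(\bar NL)^{1/2}}\,\frac{\delta\,\ind\{r_t\ge0>r_s\}}{r_t-r_s+b}.
\]
Within each orthant $\partial_\one\psi=0$, and $\|\psi\|_\delta\le Cc_0(\bar NL)^{-1/2}(\delta/b)^{k+1}\le Cc_0$. The bounds on $f_{t,s}$ give
\[
n\E^\circ\psi^2\le\frac{CN}{\bar NL}\int_0^\delta\frac{\gamma\,d\gamma}{(\gamma+b)^2}\le C,\qquad
|\tau(F_\psi)|\ge\frac{c}{(\bar NL)^{1/2}}\int_0^{\delta/8}\frac{dy}{y+b}\ge\frac c8\Bigl(\frac L{\bar N}\Bigr)^{1/2}.
\]
Since $L/\bar N\ge c\min\{1,\log(2+N)/N\}$, a second use of \eqref{eq:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unlinked}]
Let $\eta=N^{-1/(2k+3)}\le1$ and
\[
\psi(r)=c_0\eta^k\,\ind\{r_t\ge0>r_s\}\,\zeta\Bigl(\frac{r_t-r_s}{\delta\eta}\Bigr)\prod_{j\ne t,s}\zeta\Bigl(\frac{r_j-r_t}\delta\Bigr).
\]
This function is supported in $\mathcal Q$ and has $\partial_\one\psi=0$ within orthants. Moreover, $\|\psi\|_\delta\le Cc_0$ and $|\tau(F_\psi)|\ge c\eta^{k+1}$. By \eqref{eq:twopoint}, it suffices to find $\Lambda$ with $\E^\circ\Lambda^2\le C$.

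\emph{Unlinked estimators.} Let $\mathcal I=\{i:R_i\in\mathcal Q\}$ and $m=|\mathcal I|$. Write $S_i=R_{i,s}$, and let $X_i$ collect the other running variables. Under $F^\circ$ and given $\mathcal I$, the vectors $(X_i,S_i)$, $i\in\mathcal I$, are uniform on $\mathcal Q$. So the period-$s$ pairs of these units are i.i.d.\ and independent of all other data. Permuting them changes neither the law of the sample nor an unlinked $T$. We may therefore average the likelihood ratio over permutations $\pi$ of $\mathcal I$:
\[
\Lambda=\frac1{m!}\sum_\pi\prod_{i\in\mathcal I}\bigl(1+\psi(X_i,S_{\pi(i)})Y_{i,t}\bigr).
\]
For $(X,S)$ uniform on $\mathcal Q$, define the kernel $\mathcal K(x,x')=1+\E[\psi(X,x)\psi(X,x')]$, viewed as an operator on $L^2$ of the law of $S$. Integrating first over the $(X_i,Y_{i,t})$ and then over the $S_i$ gives
\begin{equation}\label{eq:cycles}
\E^\circ[\Lambda^2\mid\mathcal I]=\frac1{m!}\sum_\pi\E\prod_{i\in\mathcal I}\mathcal K(S_i,S_{\pi(i)})=\frac1{m!}\sum_\pi\ \prod_{\text{cycles }O\text{ of }\pi}\mathrm{tr}\bigl(\mathcal K^{|O|}\bigr).
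\end{equation}
Let $(\Psi u)(X)=\E[\psi(X,S)u(S)\mid X]$ and $\beta=\|\Psi1\|^2$. Then $\mathcal K=1\otimes1+\Psi^*\Psi$ is positive semidefinite, with trace $1+\E\psi^2\le5/4$. For a unit vector $u$ with mean $\bar u$,
\[
(u,\mathcal Ku)=\bar u^2+\|\Psi u\|^2\le\bar u^2+2\bar u^2\beta+\tfrac12(1-\bar u^2)\le1+2\beta.
\]
Hence the largest eigenvalue $\lambda$ lies in $[1,1+2\beta]$, the others sum to at most $1/4$, and $\mathrm{tr}(\mathcal K^l)\le\lambda^l(1+4^{-l})$.

The product $\prod_O(1+4^{-|O|})$ is the sum of $4^{-|J|}$ over the sets $J$ that are invariant under $\pi$. A uniform permutation has on average one invariant set of each size $0,\dots,m$. So \eqref{eq:cycles} is at most $\frac43(1+2\beta)^m$.

Finally, $|\Psi1|\le C\eta^{k+1}$, and $\Psi1$ vanishes unless $0\le r_t\le\delta\eta/16$. Thus $\beta\le C\eta^{2k+3}=C/N$. As $m$ is binomial with mean at most $CN$, we obtain $\E^\circ\Lambda^2\le\frac43\exp(CN\beta)\le C$.

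\emph{Repeated cross sections.} The likelihood ratio is $\prod_i(1+\tilde\psi(R_{i,t})Y_{i,t})$, where $\tilde\psi(R_t)=\E^\circ[\psi\mid R_t]$. By Jensen's inequality, $\E^\circ\tilde\psi^2\le\Pr(R\in\mathcal Q)\beta\le C/n$. The second moment of the likelihood ratio is therefore bounded.

\emph{Attainment.} Take any $F\in\cF(\delta,M)$, any period $t$ and $|g|\le1$. For $x>0$,
\[
Q(x)\equiv f_t(x)\E[g(Y)\mid R_t=x]=\int q_g(x\one+z)\,dz,
\]
where $z_t=0$ and the other coordinates of $z$ range over $[-\delta,\delta]$. For almost every $z$, the integrand is piecewise twice differentiable in $x$, with jumps at the points $x=-z_s$. Hence
\[
Q(x)-Q(0+)=\int_0^x\Bigl[\int\partial_\one q_g(u\one+z)\,dz+\sum_{s\ne t}\Gamma_s(u)\Bigr]du,
\]
where $\Gamma_s(u)$ is the jump of $q_g$ across $r_s=0$ at $r_t=u$, integrated over the remaining coordinates.

The set of $z$ for which a coordinate changes sign on $(0,u)$ has measure $O(u\delta^{P-2})$. So the inner integral is a constant plus $O(u/\delta)$. By Taylor's theorem, $\Gamma_s(u)$ is a polynomial of degree less than $k$ plus $O(u^k/\delta^{k+1})$. Thus $Q$ is a polynomial of degree at most $k$ plus $O(x^2/\delta+(x/\delta)^{k+1})$.

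Let $K$ be a polynomial on $[0,1]$, extended by zero, with $\int K(u)u^jdu=\ind\{j=0\}$ for $j\le k$. The sample mean of $K(R_t/(\delta\eta))g(Y)/(\delta\eta)$ estimates $\br g_{t,+}$ with bias $O(\delta\eta^2+\eta^{k+1})$ and variance $O(1/(N\eta))=O(\eta^{2k+2})$. The condition in the theorem is equivalent to $\delta\le\eta^{k-1}$, so the MSE is $O(\eta^{2k+2})$. Apply this with $g=1$ and $g=Y_t$ on each side, and truncate the ratios to $[-1,1]$. Since $f_{t,\pm}\ge1/M$, the ratios have MSE of the same order. Aggregating them with a fixed $a\in\cA$ gives the result under both sampling schemes.
\end{proof}

\section{Estimation and inference}\label{app:est}

Throughout this appendix $N\ge2$. Write $\rho_0=n^{-4/5}+1/N$ and $\rho_1=n^{-4/5}+(\log N)/N$, so that $\rho_0\le C\rho_1$ and $\rho_1^{3/2}\le C\rho_0$. Since $\delta/h\le N^{1/5}$,
\begin{equation}\label{eq:b0}
1\le\delta/b_0=\max\{\delta/h,\ N^{1/(2k+2)}\}\le N^{1/4}.
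\end{equation}
We give the arguments above the cutoff; those below it are symmetric.

\subsection{Reduction to two coordinates}

Let $\mathcal E_{t,s}$ be the event that the unit is a switcher with $t_+=t$ and $t_-=s$. Let $\mathcal E_t$ be the event that it is always above the cutoff and $t_+=t$.

\begin{lemma}\label{lem:reduce}
For $|g|\le1$ there are functions $q_{t,s}$ on $[0,\infty)^2$ and $q_t$ on $[0,\infty)$ such that, for bounded $\varphi$,
\[
\E[g(Y)\varphi(A,B)\ind\{\mathcal E_{t,s}\}]=\iint\varphi\,q_{t,s},\qquad\E[g(Y)\varphi(A)\ind\{\mathcal E_t\}]=\int\varphi\,q_t.
\]
The function $q_{t,s}(x,y)$ vanishes for $x+y\ge\delta$. For $|\alpha|\le k$ and $j\le2$,
\[
|\partial^\alpha q_{t,s}|\le C\delta^{-1-|\alpha|},\qquad|(\partial_x-\partial_y)^jq_{t,s}|\le C/\delta,\qquad|q_t^{(j)}|\le C.
\]
Moreover, $q_{t,s}(0,0)=\br g_{t,s}$ and $\br g_{t,+}=q_t(0)+\sum_{s\ne t}\int_0^\delta q_{t,s}(0,y)\,dy$.
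\end{lemma}

\begin{proof}
Consider an orthant with $r_t>0>r_s$. On $\mathcal E_{t,s}$, write $r_t=x$ and $r_s=-y$. Write each other positive coordinate as $x+z_j$ and each other negative coordinate as $-y-z_j$, with $z_j\in(0,\delta)$. This change of variables has unit Jacobian. Define $q_{t,s}$ by integrating $q_g$ over $z$ and summing over these orthants. The domain of $z$ has volume $\delta^{P-2}$ and does not depend on $(x,y)$, and $\partial_x-\partial_y$ acts on $q_g$ as $\partial_\one$. The bounds follow from Assumption~\ref{ass:smooth}. Define $q_t$ in the same way on the positive orthant. The last two identities partition the faces $\{r_t=0+,r_s=0-\}$ and $\{r_t=0+\}$ by orthant and by the value of $t_-$.
\end{proof}

\subsection{Bias}

\begin{lemma}\label{lem:bias}
For $|g|\le1$, $\ |\E[w_{t,\pm}g(Y)]-\br g_{t,\pm}|\le C\rho_0^{1/2}$.
\end{lemma}

\begin{proof}
The kernel $4-6u$ on $[0,1]$ has integral one and first moment zero. Hence $\mathcal E_t$ contributes $\int_0^1(4-6u)q_t(hu)du=q_t(0)+O(h^2)$.

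On $\mathcal E_{t,s}$, put $\gamma=x+y$, $H=\min\{\gamma,h\}$ and $x=uH$. The contribution is
\[
\int_0^\infty\bigl[\chi(\gamma/b_0)J_0(\gamma)+\chi(\gamma/b_1)J_1(\gamma)\bigr]d\gamma,
\]
where
\[
J_0(\gamma)=\int_0^1q_{t,s}(uH,\gamma-uH)\,du,\qquad J_1(\gamma)=3\int_0^1(1-2u)\,q_{t,s}(uH,\gamma-uH)\,du.
\]
By Lemma~\ref{lem:reduce}, $J_0+J_1=q_{t,s}(0,\gamma)+O(h^2/\delta)$, and all three functions vanish for $\gamma\ge\delta$. If $\chi$ were replaced by one, the total would therefore be $\br g_{t,+}+O(h^2)$.

It remains to bound the trimming errors $\int_0^{b_j}(\chi(\gamma/b_j)-1)J_j(\gamma)d\gamma$. On $(0,b_j)$ we have $H=\gamma$, so $J_j$ is a polynomial of degree less than $k$ plus $O(\gamma^k/\delta^{k+1})$. By \eqref{eq:chi}, the error is $O((b_j/\delta)^{k+1})$. This is $O(N^{-1/2})$ whenever $b_j=b_0$. In the remaining case, $j=1$ and $b_1=(\delta/n)^{1/4}$. Since $1-2u$ integrates to zero, $|J_1(\gamma)|\le C\gamma/\delta$, and the error is $O(b_1^2/\delta)=O(N^{-1/2})$.
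\end{proof}

\subsection{Variance}

For $a\in\R^P$, let $Z^0_{t,s}(a)=a_te_{t,+}-a_se_{s,-}$ and $Z^1_{t,s}(a)=a_te_{t,+}+a_se_{s,-}$. With $\gamma=R_t-R_s$, define
\begin{equation}\label{eq:xi}
\xi_{t,s}(a)=\frac{\ind\{R_t\ge0>R_s\}}\gamma\Bigl[\chi\Bigl(\frac\gamma{b_0}\Bigr)Z^0_{t,s}(a)-3\,\frac{R_t+R_s}\gamma\,\chi\Bigl(\frac\gamma{b_1}\Bigr)Z^1_{t,s}(a)\Bigr].
\end{equation}
By \eqref{eq:w}, $a'U=\xi_{t,s}(a)$ on $\mathcal E_{t,s}\cap\{G\le h\}$.

\begin{lemma}\label{lem:var}
For $\ell\in\{h,\infty\}$, uniformly over bounded $a$,
\[
\sum_{t\ne s}\E\bigl[\xi_{t,s}(a)^2\ind\{\mathcal E_{t,s},\,G\le\ell\}\bigr]=n\,a'\Omega a+O(1/\delta+1/\ell).
\]
Consequently, $\E[UU']/n=\Omega+O(\rho_0)$.
\end{lemma}

\begin{proof}
Expand the square, and apply Lemma~\ref{lem:reduce} to the bounded functions $g=(Z^0)^2$, $Z^0Z^1$ and $(Z^1)^2$. Use coordinates $(x,y)=(u\gamma,(1-u)\gamma)$, so that $dx\,dy=\gamma\,du\,d\gamma$ and $-(R_t+R_s)/\gamma=1-2u$.

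Since $|q_{t,s}(x,y)-\br g_{t,s}|\le C\gamma/\delta^2$, replacing $q_{t,s}$ by $\br g_{t,s}$ on $\{\gamma\le\min\{\ell,\delta\}\}$ changes the result by $O(1/\delta)$. Now $\int_0^1(1-2u)du=0$ and $9\int_0^1(1-2u)^2du=3$. The $(t,s)$ term becomes
\[
\int_0^{\min\{\ell,\delta\}}\Bigl[\chi(\gamma/b_0)^2\br{(Z^0)^2}_{t,s}+3\chi(\gamma/b_1)^2\br{(Z^1)^2}_{t,s}\Bigr]\frac{d\gamma}\gamma.
\]
The integral of $\chi(\gamma/b_j)^2/\gamma$ is $L_j+O(1+\delta/\ell)$, and the brackets $\br\cdot_{t,s}$ are $O(1/\delta)$. This proves the first claim.

On $\{G>h\}$, we have $|U|\le Ch^{-1}\ind\{\min_t|R_t|\le h\}$, which contributes $O(1/h)$ to the second moment. The second claim follows because $1/(nh)=n^{-4/5}$.
\end{proof}

\subsection{Asymptotics}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Fix a period and a side, and drop their indices. We have $|w|\le C\ind\{G\ge b_0/2\}/H$. By \eqref{eq:b0} and Lemma~\ref{lem:reduce},
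\begin{equation}\label{eq:moments}
\frac{\sup|w|}n\le CN^{-3/4},\qquad\frac{\E w^2}n\le\frac C{nh}+\frac CN\int_{b_0/2}^\delta\frac{d\gamma}\gamma\le C\rho_1.
\end{equation}
Let $S=n^{-1}\sum_iw_ie_i$. The mean of $n$ independent copies of a centered variable $X$ has fourth moment at most $3(\E X^2/n)^2+\E X^4/n^3$. Together with \eqref{eq:moments}, Lemma~\ref{lem:bias} and $\br{e_{t,\pm}}_{t,\pm}=0$, this gives
\[
\E S^4+\E(\widehat f-f)^4\le C\rho_1^2.
\]
Hence the event $\{\widehat f\ge f/2,\ |S|\le1/2\}$ fails with probability $O(\rho_1^2)$. On this event the truncation is inactive and $\widehat m-m=Sf/\widehat f$, so $|\widehat m-m-S|\le C|S||\widehat f-f|$. Off the event, $|\widehat m-m|\le3$. With $\bar U=n^{-1}\sum_iU_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:linear}
\E|\widehat D-D-\bar U|^2\le C\rho_1^2,\qquad\E|\widehat D-D|^4\le C\rho_1^2.
\end{equation}
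By Lemmas~\ref{lem:bias} and~\ref{lem:var}, $|\E U|^2\le C\rho_0$ and $\E(a'\bar U)^2=a'\Omega a+O(\rho_0)=O(\rho_1)$. Since $a'D=\tau$, it follows that $\E(a'\widehat D-\tau)^2=a'\Omega a+O(\rho_0+\rho_1^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
It suffices to argue along an arbitrary sequence of laws in the class. Under \eqref{eq:slow}, $\rho_1\asymp(\log N)/N$ and $\rho_0=o(\rho_1)$. Assumption~\ref{ass:nondeg} gives $\br{Z^0_{t,s}(a)^2}_{t,s}\ge c(a_t^2+a_s^2)/\delta$. Hence all eigenvalues of $\Omega$ are of order $\rho_1$. It follows that $\sigma_n^2\asymp\rho_1$, and that the minimizer $a^*$ over $\cA$ is bounded by a constant. We take $\bar a$ at least this large. The first-order condition is
\begin{equation}\label{eq:foc}
a'\Omega a^*=\sigma_n^2\qquad\text{for every }a\in\cA.
\end{equation}

The matrix $n^{-2}\sum_iU_iU_i'$ has mean $\Omega+O(\rho_0)$. By \eqref{eq:moments}, its entries have variance $O(N^{-3/2}\rho_1)=o(\rho_1^2)$. Since $\widehat m$ and $\widehat f$ are consistent, $|\widehat U_i-U_i|\le o_p(1)\sum_{t,\pm}|w_{i,t,\pm}|$ uniformly in $i$. Thus $\widehat\Omega-\Omega=o_p(\rho_1)$. By \eqref{eq:foc} and the definition of $\widehat a$,
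\[
(\widehat a-a^*)'\Omega(\widehat a-a^*)=\widehat a'\Omega\widehat a-\sigma_n^2\le2\bar a^2\|\widehat\Omega-\Omega\|.
\]
Hence $\widehat a-a^*\to_p0$ and $\widehat\sigma/\sigma_n\to_p1$.

As in \citet[Proposition 4]{LN}, the error in the weights multiplies only an estimation error:
\[
\widehat\tau-\tau=a^{*\prime}(\widehat D-D)+(\widehat a-a^*)'(\widehat D-D).
\]
Since $\widehat a$ is bounded, $\E|\widehat a-a^*|^4\to0$. By \eqref{eq:linear}, the last term has second moment $o(\rho_1)$. Proposition~\ref{prop:risk} now gives the claim about the MSE.

Finally, $\widehat\tau-\tau=a^{*\prime}(\bar U-\E U)+o_p(\sigma_n)$. The leading term has variance $\sigma_n^2(1+o(1))$. Its independent summands are bounded by $CN^{-3/4}=o(\sigma_n)$, so the Lindeberg theorem applies.
\end{proof}

\subsection{The efficiency bound}

We use the following case of the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW}. Consider experiments $(\mathbb P_{n,\theta})_{\theta\in\R}$ and real parameters $\tau_n(\theta)$. Suppose that for each $\theta$, under $\mathbb P_{n,0}$,
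\begin{equation}\label{eq:lan}
\log\frac{d\mathbb P_{n,\theta}}{d\mathbb P_{n,0}}=\theta\Delta_n-\frac{\theta^2}2+o_p(1),\qquad\Delta_n\to_d\mathcal N(0,1),\qquad\frac{\tau_n(\theta)-\tau_n(0)}{\sigma_n}\to\theta.
\end{equation}
Then every sequence of estimators satisfies
\[
\sup_{\Theta\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ \sigma_n^{-2}\,\E_{n,\theta}(T_n-\tau_n(\theta))^2\ge1.
\]

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Part (a) gives the upper bound. For the lower bound, evaluate $\Omega$, $a^*$, $\sigma_n$, $e_{t,\pm}$ and all expectations at $F_n$. For $d\in\R^P$, define
\[
\xi(d)=\sum_{t\ne s}\xi_{t,s}(d),\qquad\nu_d=\frac{\xi(d)}{n\sigma_n},
\]
and let $F_{n,d}$ have density $(1+\nu_d)/(1+\E\nu_d)$ with respect to $F_n$. The sum omits the indicators of the events $\mathcal E_{t,s}$, so that it is smooth within orthants. All estimates below are uniform over bounded $d$.

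\emph{Step 1: smoothness.} The variables $Z^0$ and $Z^1$ in \eqref{eq:xi} are bounded functions of $Y$. On each orthant, their coefficients have derivatives of order $j\le k$ bounded by $Cb_0^{-1-j}$. For large $n$,
\[
\delta^jb_0^{-1-j}\le\delta^{-1}(\delta/b_0)^{k+1}=N^{1/2}/\delta.
\]
In the direction $\one$, the first coefficient is constant. The second is linear, with slope at most $Cb_1^{-2}\le CN^{1/2}/\delta$. Since $n\sigma_n\asymp(N\log N)^{1/2}/\delta$, the coefficients in $\nu_d$ have norm $\|\cdot\|_\delta$ of order at most $(\log N)^{-1/2}$.

In particular, $\sup|\nu_d|\to0$. By the Leibniz rule, $F_{n,d}$ satisfies Assumption~\ref{ass:smooth} with constant $M'+o(1)$. Its density with respect to $F_n$ tends to one uniformly. So for large $n$ it satisfies Assumptions~\ref{ass:move}--\ref{ass:nondeg} with constant $M$, and $\Omega_n(F_{n,d})=\Omega+o(\rho_1)$.

\emph{Step 2: moments.} If $\xi_{t,s}\ne0$ and $\mathcal E_{t,s}$ fails, a third coordinate of $R$ lies in $[R_s,R_t]$. The bound on trivariate densities gives
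\[
\E\bigl[\xi_{t,s}^2\ind\{\mathcal E_{t,s}^c\}\bigr]\le\frac C{\delta^2}\iint_{x,y\ge0,\ x+y\le\delta}\frac{dx\,dy}{x+y}=\frac C\delta.
\]
The events $\mathcal E_{t,s}$ are disjoint, and $1/\delta=o(n\sigma_n^2)$. Lemma~\ref{lem:var} with $\ell=\infty$ therefore gives the first statement in
\begin{equation}\label{eq:info}
n\E\nu_d^2=d'\Omega d/\sigma_n^2+o(1),\qquad n(\E\nu_d)^2\to0.
\end{equation}
The second holds because $\E|\xi(d)|\le C$, by the bound on bivariate densities, and $n\sigma_n^2\to\infty$.

\emph{Step 3: the discontinuities.} Extend $\br\cdot_{t,\pm}$ to functions of $(R,Y)$ by integrating over the face $\{r_t=0\pm\}$. On $\{r_t=0+\}$, with $y=-r_s>0$,
\[
\xi_{t,s}=y^{-1}\bigl[\chi(y/b_0)Z^0_{t,s}+3\chi(y/b_1)Z^1_{t,s}\bigr].
\]
For bounded $g$, the integral of $q_g$ over the other coordinates at $(r_t,r_s)=(0+,-y)$ is $\br g_{t,s}+O(y/\delta^2)$. Also $\int_0^\delta\chi(y/b_j)dy/y=L_j+O(1)$. Hence
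\begin{align*}
\br{\xi_{t,s}e_{t,+}}_{t,+}&=L_0\br{Z^0_{t,s}e_{t,+}}_{t,s}+3L_1\br{Z^1_{t,s}e_{t,+}}_{t,s}+O(1/\delta),\\
\br{\xi_{t,s}e_{s,-}}_{s,-}&=L_0\br{Z^0_{t,s}e_{s,-}}_{t,s}-3L_1\br{Z^1_{t,s}e_{s,-}}_{t,s}+O(1/\delta),
\end{align*}
where the second line is the same calculation on $\{r_s=0-\}$. The term $\xi_{t,s}$ vanishes on $\{r_t=0-\}$ and $\{r_s=0+\}$. On the faces of any third period it contributes $O(1/\delta)$, by the double integral in Step 2. Summing and comparing with \eqref{eq:Omega}, for bounded $a$,
\[
\sum_ta_t\bigl(\br{\xi(d)e_{t,+}}_{t,+}-\br{\xi(d)e_{t,-}}_{t,-}\bigr)=n\,a'\Omega d+O(1/\delta).
\]
The exact change in a one-sided mean is
\[
m_{t,\pm}(F_{n,d})-m_{t,\pm}(F_n)=\frac{\br{\nu_de_{t,\pm}}_{t,\pm}}{1+\br{\nu_d}_{t,\pm}/f_{t,\pm}}.
\]
The numerator is $O(\sigma_n)$ and the denominator tends to one. As $1/(N\sigma_n^2)\to0$, we conclude that
\begin{equation}\label{eq:shift}
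\frac{D(F_{n,d})-D(F_n)}{\sigma_n}=\frac\Omega{\sigma_n^2}\,d+\varepsilon_n(d),
\end{equation}
where $\varepsilon_n$ is continuous and tends to zero uniformly on bounded sets.

\emph{Step 4: the trend restriction.} Fix $\theta\in\R$. The matrix $\sigma_n^2\Omega^{-1}$ is bounded. So for large $n$, the map $d\mapsto\theta a^*-\sigma_n^2\Omega^{-1}\varepsilon_n(d)$ sends the closed unit ball around $\theta a^*$ into itself. By Brouwer's theorem it has a fixed point $d_n=\theta a^*+o(1)$; for $\theta=0$ take $d_n=0$. By \eqref{eq:shift},
\[
D(F_{n,d_n})=D(F_n)+\theta\,\Omega a^*/\sigma_n.
\]
By \eqref{eq:foc}, $a'D(F_{n,d_n})=\tau(F_n)+\theta\sigma_n$ for every $a\in\cA$. Thus Assumption~\ref{ass:trend} holds exactly, $F_{n,d_n}\in\cF_n$ for large $n$, and the last condition in \eqref{eq:lan} holds.

\emph{Step 5: the likelihood ratio.} For one unit, the likelihood ratio is $1+\tilde\nu$, where $\tilde\nu=(\nu_{d_n}-\E\nu_{d_n})/(1+\E\nu_{d_n})$. This variable has mean zero, tends to zero uniformly, and satisfies $n\E\tilde\nu^2\to\theta^2$ by \eqref{eq:info}. Hence $\sum_i\tilde\nu_i^2\to_p\theta^2$, and
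\[
\sum_i\log(1+\tilde\nu_i)=\sum_i\tilde\nu_i-\theta^2/2+o_p(1).
\]
Since $\nu_d$ is linear in $d$, \eqref{eq:info} also gives $\sum_i\tilde\nu_i=\theta\Delta_n+o_p(1)$, where $\Delta_n=\sum_i(\nu_{a^*,i}-\E\nu_{a^*})$. By the Lindeberg theorem, $\Delta_n\to_d\mathcal N(0,1)$. This proves \eqref{eq:lan}. Step 1 gives $\sigma_n(F_{n,d_n})/\sigma_n\to1$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Here $\cA=\{(-1,1)'\}$, $f_1(0)=f_2(0)$, and $e_{t,\pm}=(Y_t-\mu_t)/f_t(0)$, where $\mu_t=\E_{F_n}Y_t$. Substituting into \eqref{eq:Omega} gives the formula. It remains to check that the laws $F_{n,d}$ of the preceding proof satisfy the additional restrictions.

Since $\E[\xi(d)\mid R]=0$, the law of $R$ is unchanged. The side shares are therefore continuous and stable, as in Proposition~\ref{prop:example}. By \eqref{eq:xi}, $\xi(d)$ vanishes for stayers and changes sign when $R$ is replaced by $-R$. The same is then true of $\E_{F_{n,d}}[Y_t\mid R]-\mu_t$.

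Let $m_{t,\pm}(v)$ and $D_t(v)$ be the one-sided means and the discontinuity among units on side $v$ in the other period. Since the reference design is symmetric under $R\mapsto-R$,
\[
m_{t,+}(1)=m_{t,-}(0)=\mu_t,\qquad m_{t,+}(0)-\mu_t=\mu_t-m_{t,-}(1).
\]
Hence $D_t(0)=D_t(1)$, and both equal $D_t$ by continuity of the side shares.

Finally, with $\tau=D_2-D_1$, define $Y_1(\mathbf w,\mathbf v)=Y_1$ and $Y_2(\mathbf w,\mathbf v)=Y_2+\tau(w_2-W_2)$. These potential outcomes reproduce the data, have the required limits, and have the constant treatment effect $\tau$. For each $v$, the conditional confounding discontinuity is $D_1$ in period 1 and $D_2-\tau=D_1$ in period 2. It is therefore both constant over time and homogeneous.
\end{proof}

\end{document}
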